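# One invariant bounds the GLA's categorical errors on Ilokano metathesis under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magri and Storme (2020) show that the *Gradual Learning Algorithm* (GLA) and its minimal variant succeed on the Ilokano metathesis test case, in the following sense. With bounded noise, constant plasticity, and equal initial ranking values, all but a bounded number of updates stem from the competition between two free variants. This article derives their result from a single invariant, whose proof takes one paragraph. The resulting bounds are smaller than theirs for the GLA, the minimal GLA, and the calibrated learner. For the demotion-only learner, their stated constants turn out to be too small and are replaced with optimal ones.

Keywords: stochastic Optimality Theory; Gradual Learning Algorithm; free variation; error bounds.

## 1 Introduction

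A stochastic Optimality Theory (OT) learner trained on free variation never stops making errors, because it cannot guess which variant comes next. It should nonetheless stop making *categorical* errors, that is, producing forms which the language excludes. Boersma and Hayes (2001) found by simulation that the GLA does well on a test case drawn from Ilokano. Magri and Storme (2020; henceforth MS), following up on Magri and Storme (2015), bound its categorical errors in every run with bounded noise and constant plasticity. Their theorem consists of three statements, their facts 1, 2, and 3. The first two also cover two rival learners. I know of no other proof of this theorem.

MS's argument rests on six lemmas, each with its own induction on time. These bound the ranking values of one group of constraints after another, from above and from below. The proof given here has one lemma on the dynamics, which shows that a certain maximum never increases. That lemma puts a ceiling on all the ranking values. For the GLA and its minimal variant, the three facts then follow by adding up promotions and demotions, with no lower bound on any ranking value.

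The ingredients have the following sources.

- The three blocks of data, and the use of ceilings to count the updates in the first two blocks, are MS's. Their lemma 3 already tracks sums over subsets of three constraints, with a separate argument for each subset size.
- The argument for the demotion-only learner goes back to Tesar and Smolensky (1998); see Magri (2012, 2016) for extensions.
- The invariant adapts a technique from the study of greedy scheduling, as in the carpool problem (Fagin and Williams 1983; Ajtai et al. 1998) and in cup games (Kuszmaul and Westover 2020). In particular, the comparison of a set with one smaller and one larger set appears in Bansal et al. (2026, lemma 3.4).

The simplification comes from two observations: this comparison handles all five demotable constraints at once, and fact 3 follows from the ceilings alone. No result from these sources is assumed.

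Section 2 defines the learners and proves the invariant. Section 3 derives the three facts, together with the failure of the two rival learners. Section 4 compares the bounds with MS's. Two appendices deal only with the size of the constants for the rival learners.

## 2 Error-driven learning in stochastic OT

### 2.1 Four learners

In stochastic OT (Boersma 1997, 1998), each constraint $C_k$ has a real *ranking value* $\theta_k$. On receiving an underlying form and its intended surface form (the *winner*), the learner adds independent continuous noise $\epsilon_k$ to each $\theta_k$. It ranks the constraints by these sums and computes the optimal candidate. If that candidate is not the winner, it is called the *loser*, and an update follows.

The comparison between winner and loser is recorded as an *elementary ranking condition* (ERC; Prince 2002). This marks with W the constraints that prefer the winner and with L those that prefer the loser. The ERC is said to *trigger* the update. An L is *undominated* if the noisy ranking places it above every W. The update promotes every W by $p\eta$ and demotes some L's by $\eta$, where $\eta>0$ is the *plasticity*. Table 1 gives the four rules considered, with $w$ the number of W's.

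| rule | $p$ | L's demoted |
|---|---|---|
| GLA (Boersma 1997, 1998) | $1$ | all |
| minimal GLA, or minGLA (Boersma 1998) | $1$ | the highest in the noisy ranking |
| calibrated error-driven ranking algorithm, or CEDRA (Magri 2012) | $1/(w+1)$ | the undominated ones |
| gradual Error-Driven Constraint Demotion, or EDCD (Tesar and Smolensky 1998) | $0$ | the undominated ones |

Table 1: The re-ranking rules.

The standing assumptions are those of MS's proofs: plasticity is constant, the initial ranking values are equal, and $-\Delta<\epsilon_k<\Delta$.[1] The data may arrive in any order. After shifting and rescaling, the ranking values start at $0$, demotions have size $1$, and any two noise values differ by less than $D=2\Delta/\eta$. Define

(1) $\quad K=D+1$ for the CEDRA, and $K=\lceil D\rceil$ for the other three learners.

Whenever there is an update, the loser has beaten the winner, so the highest L is undominated. All four rules demote it. If $C_k$ is a W and $C_h$ is an undominated L, then $\theta_k-\theta_h<D$ just before the update. Ranking values are integers for all learners but the CEDRA, so in all four cases

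(2) $\quad \theta_k\le\theta_h+K-1.$

### 2.2 The invariant

Call a set $X$ of constraints *closed* if every ERC with a W in $X$ has only one W in $X$ and has all its L's in $X$. Intuitively, each promotion within $X$ is then paid for by a demotion within $X$, and (2) says that the constraint which pays cannot be far below the one which gains.

To exploit this, fix an integer $c$ and give each subset $S\subseteq X$ the *score*

(3) $\quad \displaystyle \sigma(S)=\sum_{C_i\in S}\theta_i\;+\;K\sum_{j=0}^{|S|-1}(c+j).$

The empty set has score $0$. Let $M$ be the largest score of a subset of $X$.

**Lemma 1** *If $X$ is closed, no update by any of the four learners increases $M$.*

*Proof.* Suppose that an update raises the score of $S$. Then $S$ contains the only promoted constraint $C_k$ of $X$, and the score rises by at most $p$. The highest L, say $C_h$, belongs to $X$. It does not belong to $S$, or its demotion would cancel the gain. Before the update, (3) and (2) give

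(4) $\quad \sigma(S\cup\{C_h\})+\sigma(S\setminus\{C_k\})-2\sigma(S)=\theta_h-\theta_k+K\ge1.$

The first two scores are at most $M$, so $M-\sigma(S)\ge\frac12$. For the CEDRA, $p\le\frac12$. For the other learners, scores are integers, so $M-\sigma(S)\ge1\ge p$. Either way, the new score of $S$ is at most the old value of $M$. □

## 3 The Ilokano test case

### 3.1 Description in ERC notation

The test case has eleven constraints, numbered as in MS's table 15. I divide them into two groups.

- The *upper* constraints are $C_1$ = ONSET, $C_2$ = MAX-IO(V), $C_3$ = \*LOWGLIDE, $C_4$ = IDENT-IO(low), $C_5$ = \*[ʔC, and $C_6$ = MAX-OO(ʔ).
- The *lower* constraints are $C_7$ = DEP-IO(ʔ), $C_8$ = IDENT-IO(syllabic), $C_9$ = LINEARITY, $C_{10}$ = \*ʔ], and $C_{11}$ = MAX-IO(ʔ).

Table 2 lists all the ERCs. The first twenty correspond to categorical errors. The last two pit the free variants [taw.ʔen] and [taʔ.wen] against each other.

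| ERC | input | winner | loser | upper W | lower W | L |
|---|---|---|---|---|---|---|
| 1 | /paʔlak/ | pa.lak | pa.ʔlak | 5 | | 11 |
| 2 | /ʔajo-en/ | ʔaj.wen | ʔa.jen | 2 | | 8 |
| 3 | /ʔajo-en/ | ʔaj.wen | ʔa.jo.en | 1 | | 8 |
| 4 | /basa-en/ | ba.sa.ʔen | bas.a̯en | 3 | 8 | 7 |
| 5 | /basa-en/ | ba.sa.ʔen | bas.wen | 4 | 8 | 7 |
| 6 | /basa-en/ | ba.sa.ʔen | ba.sen | 2 | | 7 |
| 7 | /basa-en/ | ba.sa.ʔen | ba.sa.en | 1 | | 7 |
| 8 | /taʔo-en/ | taw.ʔen | ta.wen | 6 | 11 | 9 |
| 9 | /taʔo-en/ | taw.ʔen | ta.ʔen | 2 | | 8, 9 |
| 10 | /taʔo-en/ | taw.ʔen | ta.ʔo.en | 1 | | 8, 9 |
| 11 | /taʔo-en/ | taw.ʔen | ta.ʔwen | 5 | | 9 |
| 12 | /taʔo-en/ | taʔ.wen | ta.wen | 6 | 11 | 10 |
| 13 | /taʔo-en/ | taʔ.wen | ta.ʔen | 2 | | 8, 10 |
| 14 | /taʔo-en/ | taʔ.wen | ta.ʔo.en | 1 | | 8, 10 |
| 15 | /taʔo-en/ | taʔ.wen | ta.ʔwen | 5 | | 10 |
| 16 | /ʔajo-en/ | ʔaj.wen | ʔa.jo.ʔen | | 7 | 8 |
| 17 | /taʔo-en/ | taw.ʔen | ta.ʔo.ʔen | | 7 | 8, 9 |
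| 18 | /taʔo-en/ | taʔ.wen | ta.ʔo.ʔen | | 7 | 8, 10 |
| 19 | /paʔlak/ | pa.lak | pal.ʔak | | 9 | 11 |
| 20 | /paʔlak/ | pa.lak | paʔ.lak | | 10 | 11 |
| 21 | /taʔo-en/ | taw.ʔen | taʔ.wen | | 10 | 9 |
| 22 | /taʔo-en/ | taʔ.wen | taw.ʔen | | 9 | 10 |

Table 2: The Ilokano ERCs, with constraints given by their indices.

Lemma 2 and facts 1–3 below concern an arbitrary run on these ERCs under the assumptions of subsection 2.1. At any point of the run, $N_{a:b}$ denotes the total number of updates triggered so far by ERCs $a$ through $b$.

### 3.2 A ceiling on the ranking values

**Lemma 2** *For all four learners, the ranking value of a lower constraint never exceeds $2K$, and that of an upper constraint never exceeds $3K$.*

*Proof.* In table 2, every L is a lower constraint and no ERC has two lower W's. The five lower constraints thus form a closed set. Take $c=-2$. Subsets of size $0,1,\dots,5$ start with scores
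$$0,\;-2K,\;-3K,\;-3K,\;-2K,\;0.$$
By lemma 1, no score ever becomes positive. For a singleton $\{C_h\}$, this says that $\theta_h\le2K$. When an upper constraint is promoted, the highest L is some lower $C_h$. By (2), the promoted value is therefore at most $\theta_h+K\le3K$. □

### 3.3 First round of counting

Upper constraints are never demoted. They therefore keep a tally of the updates that promote them, and the ceiling caps that tally.

**Fact 1** *Each of ERCs 1–15 triggers at most $3K$ updates for the GLA and the minGLA, and at most $9K$ for the CEDRA. For EDCD it triggers at most $\ell K$, where $\ell\in\{1,2\}$ is its number of L's.*

*Proof.* The ERC has an upper W, which starts at $0$, never falls, and never exceeds $3K$. Each update by the ERC raises that constraint by $1$ for the GLA and the minGLA, and by at least $\frac13$ for the CEDRA.

For EDCD, the upper W stays at $0$. By (2), a constraint demoted by the ERC thus lands at $-K$ or higher. Nothing is ever promoted, so the ERC can demote each of its L's at most $K$ times. □

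### 3.4 Second round of counting

The tally for the next block is kept by $C_7$, whose demotions have just been counted.

**Fact 2** *ERCs 16–18 together trigger at most $14K$ updates for the GLA and the minGLA, and at most $76K$ for the CEDRA. For EDCD, each triggers at most $2\ell K$, where $\ell$ is its number of L's.*

*Proof.* Constraint $C_7$ is the sole W of ERCs 16–18 and the sole L of ERCs 4–7. It occurs nowhere else. Hence

(5) $\quad p\,N_{16:18}=\theta_7+N_{4:7},$

with $p=1$ for the GLA and the minGLA, and $p=\frac12$ for the CEDRA. Lemma 2 and fact 1 give the bounds $2K+4\cdot3K=14K$ and $2(2K+4\cdot9K)=76K$.

For EDCD, $\theta_7\ge-K$ by the preceding proof. By (2), a constraint demoted by ERCs 16–18 thus lands at $-2K$ or higher, which can happen at most $2K$ times per constraint. □

Appendix A lowers the CEDRA's constant from $76$ to $17$ by a second use of lemma 1.

### 3.5 Why both versions of the GLA succeed

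Neither $C_9$ nor $C_{10}$ can keep a tally, because variation keeps moving them. Their sum can, provided promotions and demotions have the same size.

**Fact 3** *For the GLA and the minGLA, ERCs 19 and 20 together trigger at most $24K$ updates.*

*Proof.* The sum $\theta_9+\theta_{10}$ gains $1$ with each update by ERC 19 or 20. It loses at most $1$ with each update by ERCs 8–18. All other updates, including those by ERCs 21 and 22, leave it unchanged. Therefore

(6) $\quad N_{19:20}\le\theta_9+\theta_{10}+N_{8:18}\overset{(a)}{=}\theta_7+\theta_9+\theta_{10}+N_{4:15}\overset{(b)}{\le}6K+18K.$

Step (6a) substitutes (5). Step (6b) uses lemma 2 and the identity $N_{1:15}=\theta_1+\dots+\theta_6$, which holds because each of ERCs 1–15 has exactly one upper W. □

The GLA and the minGLA thus make at most $18K+14K+24K=56\lceil 2\Delta/\eta\rceil$ categorical errors in any run. After the last one, only ERCs 21 and 22 trigger updates, so $\theta_9+\theta_{10}$ and the other nine ranking values are frozen. Each remaining update adds $2$ to a difference $\theta_k-\theta_h$ which by (2) was at most $K-1$. The distance between $C_9$ and $C_{10}$ therefore either shrinks by $2$ or ends up at most $K+1$. This is success in MS's sense: categorical errors cease, and the remaining updates hold the two constraints responsible for variation near a fixed midpoint.

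### 3.6 Why the other two learners fail

MS trace the failure of EDCD and the CEDRA to an unending descent of $C_9$ and $C_{10}$. Facts 1 and 2 turn that diagnosis into a short proof.

**Corollary** *In addition to the standing assumptions, suppose that the data are drawn independently of each other and of the noise, with the four inputs equally likely and the two variants of* /taʔo-en/ *equally likely. Then, with probability 1, EDCD and the CEDRA make infinitely many errors on* /paʔlak/.

*Proof.* Whatever the past, a presentation of /taʔo-en/ causes an error with probability at least $\frac12$. With probability 1, there are thus infinitely many updates and infinitely many presentations of /paʔlak/. Suppose that such a run has only finitely many errors on /paʔlak/. By facts 1 and 2, all sufficiently late updates are triggered by ERCs 21 and 22. Each leaves $\theta_{11}$ fixed and lowers $\theta_9+\theta_{10}$ by at least $\frac12$. From some point on, then, $\min(\theta_9,\theta_{10})<\theta_{11}-D$. But then [pa.lak] loses to [pal.ʔak] or [paʔ.lak] at every presentation, a contradiction. □

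## 4 Conclusions

Table 3 sets the bounds obtained here beside those stated by MS.[2] For the three learners that perform promotion, the new bounds are smaller for every $D>0$. For EDCD, the new bounds are attained (appendix B), so MS's constants cannot hold where they are smaller.

| ERCs | learner | stated by MS | proved here |
|---|---|---|---|
| 1–15 | GLA, minGLA | $3D+4$ each | $3\lceil D\rceil$ each |
| 1–15 | CEDRA | $9D+12$ each | $9D+9$ each |
| 1–15 | EDCD | $D$ each | $\ell\lceil D\rceil$ each (optimal) |
| 16–18 | GLA, minGLA | $14D+19$ each | $14\lceil D\rceil$ in total |
| 16–18 | CEDRA | $28D+38$ each | $17D+17$ in total (appendix A) |
| 16–18 | EDCD | $2D+1$ each | $2\ell\lceil D\rceil$ each (optimal) |
| 19–20 | GLA, minGLA | $33.5D+45$ each | $24\lceil D\rceil$ in total |

Table 3: Bounds on the number of updates, with $D=2\Delta/\eta$.

The proof separates two reasons for the GLA's success on this test case. The demotable constraints form a closed set, which yields a ceiling for all four learners. And the GLA's updates on the two variants conserve the sums that tally its categorical errors. EDCD and the CEDRA share the ceiling but do not conserve $\theta_9+\theta_{10}$, and that is where they fail.

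## Notes

[1] The proofs of facts 1–3 use nothing about the noise except this bound and the absence of ties. For centered gaussian noise of variance $v$, a union bound over the eleven constraints shows that the facts hold for the first $T$ iterations with probability at least $1-22\,T e^{-\Delta^2/(2v)}$.

[2] All references to MS's constants, lemmas, and displays are to the manuscript version, whose supplementary materials are dated September 18, 2018.

## A A smaller constant in fact 2 for the CEDRA

**Fact 2 (sharpened for the CEDRA)** *Under the standing assumptions, ERCs 16–18 together trigger at most $17K$ updates in a run of the CEDRA.*

*Proof.* The CEDRA demotes only undominated L's, so (2) applies to every demotion. Upper ranking values are nonnegative, and only ERCs 4–7 demote $C_7$. Hence $\theta_7\ge-K$ throughout. Each of ERCs 1–18 has a W among $C_1,\dots,C_7$, so a constraint demoted by one of them lands at $-2K$ or higher. Every update by ERCs 16–18 is of at least one of the following two kinds.

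*Updates that demote $C_8$.* ERCs 19–22 do not affect $C_8$, so $\theta_8\ge-2K$ throughout. Its promotions add up to $\frac13N_{4:5}\le6K$ by fact 1. It is therefore demoted at most $8K$ times.

*Updates by ERC 17 or 18 that demote $C_9$ or $C_{10}$.* The set $X=\{C_9,C_{10},C_{11}\}$ is closed. With $c=2$, the largest score $M$ starts at $(2+3+4)K=9K$. It is never negative, and by lemma 1 it never increases. An update of this kind demotes one $C_h\in X$ and leaves the rest of $X$ alone. Afterwards $\theta_h\ge-2K$, so adding $C_h$ to a subset cannot lower its score. Some subset of largest score thus contains $C_h$, and its score was higher by $1$ before the update. Hence $M$ has dropped by at least $1$. This can happen at most $9K$ times. □

## B Facts 1 and 2 are optimal for EDCD

**Proposition** *Suppose that the noise has positive density throughout $(-\Delta,\Delta)$. For each of ERCs 1–18, there is a finite data sequence on which EDCD attains the bound of fact 1 or 2 with positive probability.*

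*Proof.* A ranking has positive probability provided $\theta_b-\theta_a<D$ whenever it puts $C_a$ above $C_b$. Indeed, the noisy values can be chosen from the bottom up, each just above both the previous one and the lower end of its own range. Apart from shared violations, the candidates violate the following sets of constraints.

(7)
- /paʔlak/: {11}, {5}, {9}, {10}
- /ʔajo-en/: {8}, {2}, {1}, {7}
- /basa-en/: {7}, {3, 8}, {4, 8}, {2}, {1}
- /taʔo-en/: {8, 9}, {8, 10}, {6, 8, 11}, {5, 8}, {2}, {1}, {7}

Fix one of ERCs 1–18 and present its input and winner repeatedly. Each time, choose as target an L of this ERC with the largest ranking value. Rank the other L, if there is one, at the bottom. Put the constraints violated by the loser directly above it and all remaining constraints on top, ordering each group by ranking value.

By (7), the loser is the only candidate with no violation in the top group. The chosen ERC thus triggers an update, which demotes the target alone. Since $K-1<D$, this ranking has positive probability until all the L's have reached $-K$. That takes $\ell K$ updates, as required for ERCs 1–15.

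For ERCs 16–18, continue by presenting /basa-en/ $K$ times with $C_7$ ranked highest and the rest ordered by value. This is again possible because $K-1<D$. Each presentation causes an error that demotes only $C_7$. Now $C_7$ and the L's of the chosen ERC all stand at $-K$, and every other constraint stands at $0$. The loser violates only $C_7$, so the first procedure can be repeated for another $\ell K$ updates. □

With $D=1$, for instance, ERC 9 can trigger two updates and ERC 17 four, against MS's bounds of one and three. The discrepancy arises at step (11b) of their lemma 2. That step takes an L which escapes demotion to have a smaller ranking value than one which is demoted, whereas it need only have a smaller noisy value. Their conclusion that these ERCs trigger boundedly many updates is unaffected.
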